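# On comparison of many experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tester observes an infinite sequence of binary outcomes, together with the probabilistic forecasts of $n$ experts, and partially ranks the experts. For $n=2$, Kavaler and Smorodinsky showed that every error-free and reasonable test agrees almost surely with their derivative test, provided that one of the experts is correct.

We study Borel, anonymous tests whose verdict on a pair does not depend on the other experts' forecasts. With three or more experts, uniqueness extends to situations in which nobody is correct. Suppose that the experts are Bayesian and hold distinct sets of signal sources. For a Baire-generic law of signals and outcomes, a deterministic reasonable test almost surely agrees with the derivative test, and orders the experts exactly by inclusion of their sources. For randomized tests the same holds from six experts on. Both thresholds are sharp. A reasonable test that always outputs a weak order exists if and only if $n\le5$, and a deterministic one if and only if $n=2$. The best margin that a random weak order can guarantee to a correct expert, on events that his rival deems impossible, is of order $n^{-1/2}$.

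*Keywords:* forecasting, testing, ranking. *JEL:* C11, C70, D71, D83.

## 1. Introduction

The axiomatic approach to comparing forecasters asks how much freedom a tester retains once she accepts a few natural requirements. Kavaler and Smorodinsky (2019a), henceforth KS, showed that with two experts she retains essentially none. She must prefer an expert when the likelihood ratio in his favor tends to infinity, and otherwise withhold judgment. They call this rule the derivative test.

Their uniqueness theorem holds up to events that both experts deem impossible. It therefore binds the tester when one expert has the right model. Suppose, however, that one weather forecaster has radar data and another has satellite data. Each knows something that the other does not. The realized record may then lie in an event that both of their forecasting rules deem impossible, and there the theorem permits any verdict.

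KS leave the case of more than two experts for future research. We take it up, and find that a third expert generically removes this freedom. The properties involved are the following.

**Anonymity** - Renaming the experts renames the ranking accordingly.

**Independence** - The verdict on two experts depends only on the outcomes and on their own forecasts. This is the analogue of Arrow's independence of irrelevant alternatives, and it is vacuous for two experts.

**Error-free** - A correct expert is almost surely not ranked below anyone.

**Reasonable** - Within any event that one expert deems possible and another deems impossible, the first expert has a positive chance of being ranked above the second.

### 1.1. Results

All tests below are Borel, anonymous and independent, and their verdicts are partial orders. We first record that the KS theorem carries over to any number of experts (Theorem 1). This step uses their argument.

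Our main result, Theorem 2, concerns Bayesian experts who hold distinct sets of information sources. Signals are integer-valued and become public at the end of each period. Fix a deterministic reasonable test for $n\ge3$ experts. For all laws of signals and outcomes outside a meager set, the test almost surely ranks one expert above another exactly when he holds a strict superset of the other's sources. So does the derivative test. No expert is assumed to be correct, and the test is not assumed to be error-free. For randomized tests the same holds when $n\ge6$. The numbers three and six cannot be lowered, and the exceptional set cannot be dispensed with.

Theorem 3 determines when a reasonable test can always output a weak order. This is possible exactly for $n=2$ without randomization, and exactly for $n\le5$ with it. Theorem 4 determines, up to a constant factor, how far reasonableness must be relaxed for larger $n$.

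### 1.2. Related literature

Al-Najjar and Weinstein (2008) compare two experts by their likelihood ratio, and Feinberg and Stewart (2008) test several experts by cross-calibration. The closest work to ours is KS, together with its cardinal counterpart, Kavaler and Smorodinsky (2019b). Both treat two experts, and both prove uniqueness only under the experts' own measures. Babichenko (2026) compares two decision makers whose information is nested. Baire category over data-generating processes is used in this literature by Dekel and Feinberg (2006) and by Feinberg and Stewart (2008).

That a definable order must leave most pairs unranked is a theme familiar from other subjects. Zame (2007) proves a result of this kind for orders on utility streams that are invariant under finite permutations. Harrington, Marker and Shelah (1988) and Raghavan and Xiao (2024) study obstructions to Borel linear extensions. We assume no invariance of this type. Our main task is to realize a finite obstruction by Bayesian forecasters of one common outcome sequence.

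The combinatorial ingredients are classical. We use the six-element "standard example" of Dushnik and Miller (1941), the dimension bound of Hiraguchi (1951), and the fence inequality of Grötschel, Jünger and Reinelt (1985). The rate $n^{-1/2}$ is the one found by Alon (2002) for realizing a directed graph by majorities. Its upper bound goes back to Spencer (1971) and de la Vega (1983).

### 1.3. Partial or complete rankings?

With two experts, an inconclusive verdict can be read as a tie. With three it cannot, because the derivative test may leave one expert unranked against two others who are ranked against each other. A forecasting tournament usually wants a league table, which suggests one more property.

**Complete** - The verdict is always a weak order.

We do not impose this property at the outset. Section 5 shows what it costs.

## 2. Model

In each period $t=1,2,\ldots$, experts $1,\ldots,n$, where $n\geq 2$, announce distributions over $\Omega=\{0,1\}$. Then an outcome $\omega_t$ occurs. A *stream* is a sequence of forecasts $p\in S:=\Delta(\Omega)^\infty$. Its likelihood along the realization $\omega$ is
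$$L_t(p):=\prod_{v\le t}p_v[\omega_v].$$
We usually suppress $\omega$ in the notation. A *play path* is a point $(\omega,p^1,\ldots,p^n)$ of $\Omega^\infty\times S^n$.

A *strategy* assigns a forecast to each finite history of outcomes and forecasts. A profile $f$ of $n$ strategies and a realization $\omega$ determine a play path $h(\omega,f)$. The profile also determines measures $P_i^f$ on $\Omega^\infty$, which give the cylinder $\omega^t$ probability $L_t(p^i)$. Expert $i$ is *correct* if outcomes are drawn from $P_i^f$.

A Borel set $E$ of play paths is *$i$-null* if $P_i^f(\{\omega: h(\omega,f)\in E\})=0$ for every $f$. When $f$ is fixed, functions of the play path are regarded as functions of $\omega$.

### 2.1. Comparison test

A *ranking* is a strict partial order $\succ$ on the experts. Two experts are *tied* if neither is above the other. A ranking is *complete* if being tied is an equivalence relation, that is, if the ranking is the strict part of a weak order.

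A *test* $T$ is a Borel map from play paths to lotteries over rankings. It is thus non-counterfactual in the sense of KS. We write $T_{ij}$ for the probability that $i\succ j$. A test is *deterministic* if all its lotteries are degenerate, and *complete* if it uses only complete rankings. The setting of KS is that of deterministic tests with $n=2$.

**Definition 1.** $T$ is *anonymous* if permuting the streams permutes the lottery in the same way.

**Definition 2.** An anonymous test $T$ is *independent* if $T_{12}$ depends only on $(\omega,p^1,p^2)$.

In that case there is a single Borel function $\tau$, the *pair rule*, such that $T_{ij}=\tau(\omega,p^i,p^j)$ for all $i\ne j$. We abbreviate this to $\tau(p^i,p^j)$.

### 2.2. Desired properties

The next two definitions are those of KS, applied to every pair of experts.

**Definition 3.** $T$ is *error-free* if $\{T_{ji}>0\}$ is $i$-null for all $i\neq j$.

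**Definition 4.** $T$ is *reasonable* if, for all $f$, all $i\ne j$ and all Borel $A\subset\Omega^\infty$,
$$P_i^f(A)>0\ \text{ and }\ P_j^f(A)=0\quad\Longrightarrow\quad P_i^f(A\cap\{T_{ij}=1\})>0.$$

## 3. The derivative test

Given $\omega$, write $p\rhd q$ if $L_t(p)>0$ for all $t$ and $L_t(q)/L_t(p)\to0$. This is a strict partial order on streams. The *derivative test* $\mathcal D$ ranks $i$ above $j$ if and only if $p^i\rhd p^j$. It is deterministic, anonymous and independent.

We use the following standard form of the Lebesgue decomposition (compare KS, Lemmas 1 and 2). Its proof is in Appendix A.

**Lemma 1.** *Fix $f,i,j$. Then $P_i^f$-almost surely, $L_t(p^i)>0$ for all $t$ and $L_t(p^j)/L_t(p^i)$ has a finite limit $\Lambda$. Moreover, $\int_A\Lambda\,dP_i^f\le P_j^f(A)$ for every Borel set $A$.*

**Theorem 1.**

*(a) $\mathcal D$ is error-free and reasonable.*

*(b) A test $T$ is reasonable if and only if $\{p^i\rhd p^j,\ T_{ij}<1\}$ is $i$-null for all $i\neq j$.*

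*(c) If $T$ is error-free and reasonable, then $T_{ij}=\mathcal D_{ij}$ and $T_{ji}=\mathcal D_{ji}$ outside an $i$-null set.*

*Proof.* Since $\Lambda$ is finite, $\{p^j\rhd p^i\}$ is $i$-null. Hence $\mathcal D$ is error-free. The last part of Lemma 1 gives
$$P_j^f(A)=0\quad\Longrightarrow\quad p^i\rhd p^j\quad P_i^f\text{-a.s. on }A.\tag{1}$$
This proves (a) and the "if" part of (b).

Conversely, let $T$ be reasonable. The set $A=\{p^i\rhd p^j,\ T_{ij}<1\}$ has $P_j^f(A)=0$ by (a), and it misses $\{T_{ij}=1\}$. Hence $P_i^f(A)=0$.

For (c), both $T_{ji}$ and $\mathcal D_{ji}$ vanish $P_i^f$-almost surely. By (b), $T_{ij}=1$ almost surely on $\{p^i\rhd p^j\}$. Applying (1) to $A=\{T_{ij}>0\}$ shows that $T_{ij}=0$ almost surely elsewhere. ∎

For deterministic tests and $n=2$, parts (a) and (c) are Theorems 1 and 2 of KS. They do not restrict the verdict on two experts who are both incorrect.

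## 4. The uniqueness of $\mathcal D$ when no expert is correct

### 4.1. Partially informed experts

Let $K$ be a finite set of *sources*. In period $t$ each source emits a signal in $\mathbb N=\{0,1,\ldots\}$. Write $\sigma_t\in\mathbb N^K$ for these signals, and $z_t=(\sigma_t,\omega_t)\in Z:=\mathbb N^K\times\Omega$. An *environment* is any probability measure $\nu$ on $Z^\infty$.

An expert who holds the sources $I\subset K$ sees the past $z^{t-1}$ and the current signals $\sigma_t^I$ of his own sources. He announces
$$p_t^{I,\nu}:=\nu(\omega_t=\cdot\mid z^{t-1},\sigma_t^I),$$
with the uniform forecast used when the conditioning event is null.

Environments form a Polish space in the weak topology, which is generated by the probabilities of cylinders. A property holds for *generic* $\nu$ if it holds outside a meager set. The standard facts about Baire category and measurability used below can be found in Kechris (1995, Sections 8 and 17).

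**Theorem 2.** *Let $T$ be anonymous, independent and reasonable. Assume either that $T$ is deterministic and $n\ge3$, or that $n\ge6$. Let $I_1,\ldots,I_n$ be distinct subsets of $K$. Then for generic $\nu$, $\nu$-almost surely, at the play path $(\omega,p^{I_1,\nu},\ldots,p^{I_n,\nu})$,*
$$T_{ij}=\mathcal D_{ij}=\begin{cases}1,& I_i\supsetneq I_j,\\ 0,&\text{otherwise.}\end{cases}$$

The exceptional meager set may depend on $T$.

The idea of the proof is as follows. Suppose that $T$ is conclusive on two non-nested sets of sources for a nonmeager set of environments. We run three such environments over one outcome sequence, and arrange that the disfavored expert in each is better informed than the favored experts in the other two. Transitivity then turns each verdict in one direction into two verdicts in the opposite direction.

### 4.2. Preliminaries

**Lemma 2.** *Let $T$ be anonymous and independent, with pair rule $\tau$.*

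*(a) Suppose that $k\le n$, or that $T$ is deterministic, $n\ge3$ and $k$ is arbitrary. For every $\omega$ and all streams $q^1,\ldots,q^k$ there is a lottery over rankings of $\{1,\ldots,k\}$ under which $i\succ j$ has probability $\tau(q^i,q^j)$ for all $i\neq j$. The rankings can be taken complete if $T$ is complete.*

*(b) If $T$ is reasonable, then $\{(\omega,p,q): p\rhd q,\ \tau(p,q)<1\}$ is $1$-null in the two-expert model.*

*Proof.* If $k\le n$, add arbitrary streams, apply $T$ and restrict the ranking. In the deterministic case, rank $i$ above $j$ when $\tau(q^i,q^j)=1$. Asymmetry, transitivity and completeness each involve at most three indices, so they follow from the case $k\le3$. For (b), add $n-2$ experts whom the first two ignore, and use Theorem 1(b). ∎

Let $(\omega,p,q)$ be a random two-expert play path. Call $p$ *reliable against* $q$ if every $1$-null set has probability zero under the law of this path. By Lemma 1, $L_t(q)/L_t(p)$ then converges almost surely to a finite limit. By Lemma 2(b), the pair rule of a reasonable test satisfies
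$$p\text{ is reliable against }q\ \text{ and }\ p\rhd q\text{ a.s.}\quad\Longrightarrow\quad\tau(p,q)=1\text{ a.s.}\tag{2}$$

The next three lemmas are proved in Appendix A. The last of them is a form of merging in the spirit of Blackwell and Dubins (1962).

**Lemma 3.** *Let $(\mathcal G_t)$ be increasing $\sigma$-algebras, each generated by a countable partition, such that $\omega^{t-1}$, $p_t$ and $q_t$ are $\mathcal G_t$-measurable. Let $\rho_t$ be the law of $\omega_t$ given $\mathcal G_t$. If $\inf_tL_t(p)/L_t(\rho)>0$ almost surely, then $p$ is reliable against $q$.*

**Lemma 4.** *If $I\not\subset J$, then for generic $\nu$ we have $\inf_tL_t(p^{J,\nu})/L_t(p^{I,\nu})=0$, $\nu$-almost surely.*

**Lemma 5.** *Let $\nu,\mu$ be environments with $\nu\ge c\mu$ for some $c>0$. For every $I$, the ratio $L_t(p^{I,\nu})/L_t(p^{I,\mu})$ converges $\mu$-almost surely to a positive finite limit.*

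### 4.3. Three environments with common outcomes

**Proposition 1.** *Let $J\not\subset I$, let $G$ be a nonmeager Borel set of environments, and let $0<\eta<1$. There are $\nu_1,\nu_2,\nu_3\in G$, a random realization $\omega$, and random streams $a^1,a^2,a^3,b^1,b^2,b^3$ such that:*

*(i) for each $r$, the law of $(\omega,p^{I,\nu_r},p^{J,\nu_r})$ under $\nu_r$ is at least $1-\eta$ times the law of $(\omega,b^r,a^r)$;*

*(ii) for $r\ne s$, the stream $a^r$ is reliable against $b^s$, and $a^r\rhd b^s$ almost surely.*

*Proof.* By the Baire property, $G\supset O\cap\bigcap_{l\ge1}G_l$, where $O$ is nonempty and open and each $G_l$ is dense and open. Fix a complete compatible metric on environments, and a source $u\in J\setminus I$.

Say that an open set has *horizon $m$* if membership in it depends only on the law of the first $m$ periods. Such sets, for varying $m$, form a base. A nonempty open set of horizon $m$ contains an environment whose first $m$ periods have finite support.

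**Step 1 - The invariant.** We construct, block by block, a process consisting of one outcome sequence and three signal sequences. *Copy $r$* of the process is $z^r=(\sigma_t^r,\omega_t)_{t\geq 1}$, and $\mu_r$ denotes its law. Every finite initial segment of the process will have finite support.

Alongside the process we construct shrinking open sets $O_1,O_2,O_3\subset O$. When $m$ periods have been defined, $O_r$ is nonempty, has horizon $m$, and satisfies
$$\nu(y)>(1-\eta)\mu_r(y)\quad\text{for all }\nu\in O_r\text{ and all }y\in Z^m\text{ with }\mu_r(y)>0.\tag{3}$$

To start, take a nonempty open subset of $O$ of some horizon $m_0$, and a member $\lambda$ whose first $m_0$ periods have finite support. During these periods let the three copies coincide and follow $\lambda$. Let $O_r$ consist of the members of this open set that satisfy the inequalities in (3).

The invariant can be restored after any finitely supported extension of the process from $m$ to $m'$ periods. Indeed, take a member of $O_r$ and keep its law on the first $m$ periods. After each $y$ with $\mu_r(y)>0$, continue up to period $m'$ according to $\mu_r(\cdot\mid y)$. The resulting environment lies in $O_r$ and satisfies the inequalities for $m'$. These are finitely many strict inequalities, so they cut out a nonempty open subset of $O_r$ of horizon $m'$. We call replacing $O_r$ by this subset a *routine update*.

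**Step 2 - The blocks.** We alternate between two kinds of block, beginning with the first kind.

A *briefing* lasts one period. Its outcome is a fresh fair coin toss. In every copy, source $u$ reports an integer that encodes this outcome and the entire earlier process. All other sources report $0$. All three open sets receive a routine update.

An *active block for $(r,l)$*, starting after period $m$, is defined as follows. Choose a nonempty open set $O'$ of some horizon $m'>m$, with diameter less than $1/l$ and closure contained in $O_r\cap G_l$. Choose $\lambda\in O'$ whose first $m'$ periods have finite support.

Given the entire past, in which copy $r$ has history $y$, draw periods $m+1,\ldots,m'$ of copy $r$ from $\lambda(\cdot\mid y)$. This is possible because $\lambda(y)>0$ by (3). In the other two copies, source $u$ reports in each period a code of the current signal vector $\sigma_t^r$, and all other sources report $0$. Whenever $\mu_r(yy')>0$,
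$$\lambda(yy')=\lambda(y)\lambda(y'\mid y)>(1-\eta)\mu_r(yy').$$
We may therefore replace $O_r$ by the set of members of $O'$ that satisfy the inequalities for $m'$. The other two open sets receive a routine update.

Schedule the active blocks so that every pair $(r,l)$ occurs. By completeness of the metric, the successive sets $O_r$ have a common point $\nu_r$, and $\nu_r\in G$. By (3), $\nu_r\ge(1-\eta)\mu_r$ on cylinders, and hence on all Borel sets. Define
$$a^r:=p^{J,\nu_r}(z^r),\qquad b^r:=p^{I,\nu_r}(z^r).$$
Taking image measures gives (i).

**Step 3 - Reliability.** Fix $r\ne s$. Let $\mathcal G_t$ be generated by the entire process before period $t$, the current $J$-signals of copy $r$, and the current $I$-signals of copy $s$. We claim that for $t>m_0$ all of this is determined by the past of copy $r$ and its current $J$-signals.

The latest briefing at or before $t$ discloses, through source $u\in J$, everything up to and including that briefing. In a completed period of the ensuing active block, all signals are functions of those of the active copy. These either belong to copy $r$ or are encoded by its source $u$. Finally, since $u\notin I$, the current $I$-signals of copy $s$ are zero unless copy $s$ is active. If it is active, they are encoded in the current report of source $u$ in copy $r$. This proves the claim.

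Thus, for $t>m_0$, the law $\rho_t$ of $\omega_t$ given $\mathcal G_t$ equals $p_t^{J,\mu_r}(z^r)$. For $t\le m_0$, both forecasts almost surely give the realized outcome positive probability. By Lemma 5, $\inf_tL_t(a^r)/L_t(\rho)>0$ almost surely. By Lemma 3, $a^r$ is reliable against $b^s$.

**Step 4 - Domination.** By reliability, $L_t(b^s)/L_t(a^r)$ almost surely has a finite limit. In a briefing, $p_t^{J,\mu_r}$ gives the realized outcome probability $1$, while $p_t^{I,\mu_s}$ gives it probability $1/2$. The factors of a product with a positive finite limit tend to one. Hence Lemma 5 gives
$$b_t^s[\omega_t]/a_t^r[\omega_t]\to1/2$$
along the briefings. The limit of $L_t(b^s)/L_t(a^r)$ therefore cannot be positive, and $a^r\rhd b^s$. ∎

### 4.4. Proof of Theorem 2

It suffices to treat one pair of distinct sets $I,J$.

**Case 1: the sets are nested,** say $I\supsetneq J$. Apply Lemma 3 with $\mathcal G_t$ generated by $(z^{t-1},\sigma_t^I)$. It shows that $p^{I,\nu}$ is reliable against $p^{J,\nu}$ under every $\nu$. Their likelihood ratio therefore converges. Its terms are almost surely positive, so for generic $\nu$ Lemma 4 forces the limit to be zero. Thus $p^{I,\nu}\rhd p^{J,\nu}$ almost surely. By (2), $T$ ranks $I$ above $J$ with probability one, as does $\mathcal D$.

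**Case 2: neither set contains the other.** Lemma 4, applied in both directions, shows that for generic $\nu$ the likelihood ratio almost surely has lower limit $0$ and upper limit $\infty$. Hence $\mathcal D$ leaves the pair tied. Define the Borel functions
$$g_{IJ}(\nu):=\int\tau(p^{I,\nu},p^{J,\nu})\,d\nu,\qquad g_{JI}(\nu):=\int\tau(p^{J,\nu},p^{I,\nu})\,d\nu .$$
Let $\delta\ge0$ be the least number such that $\max(g_{IJ},g_{JI})\le\delta$ generically. It exists because a countable union of meager sets is meager. We must show that $\delta=0$.

Suppose that $\delta>0$, and take $0<\eta<\delta/4$. After exchanging $I$ and $J$ if necessary, the set
$$G=\{\nu: g_{IJ}(\nu)>\delta-\eta,\ \ g_{JI}(\nu)\le\delta\}$$
is nonmeager. Apply Proposition 1. By (ii) and (2), almost surely $\tau(a^r,b^s)=1$ for all $r\ne s$.

Consider the lottery over rankings of the six streams given by Lemma 2(a). Every ranking in its support has $a^r\succ b^s$ for all $r\neq s$. If such a ranking has $b^r\succ a^r$ for some $r$, then for both indices $s\ne r$,
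$$a^s\succ b^r\succ a^r\succ b^s.$$
So the number of indices with $a^r\succ b^r$ is always at least twice the number with $b^r\succ a^r$. Averaging over the lottery gives, almost surely,
$$\sum_{r=1}^3\tau(a^r,b^r)\ \ge\ 2\sum_{r=1}^3\tau(b^r,a^r).\tag{4}$$

The two measures compared in (i) differ by a positive measure of mass $\eta$. Therefore
$$(1-\eta)E\,\tau(a^r,b^r)\le g_{JI}(\nu_r)\le\delta,$$
$$(1-\eta)E\,\tau(b^r,a^r)\ge g_{IJ}(\nu_r)-\eta>\delta-2\eta.$$
Taking expectations in (4) yields $3\delta\ge6(\delta-2\eta)$, that is, $\delta\le4\eta$. This contradicts the choice of $\eta$. ∎

The conclusion cannot be extended to every environment, even for error-free tests.

**Example 1.** Let $T$ rank $i$ above $j$ when $p^i\rhd p^j$ and, in addition, the products
$$\prod_{v\le t,\ v\text{ even}}p_v^j[\omega_v]/p_v^i[\omega_v]$$
are bounded in $t$. This relation is transitive. Under $P_i^f$ the products form a nonnegative supermartingale, so they are almost surely bounded. By Theorem 1, $T$ is reasonable and error-free.

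Now let the outcomes be independent fair coin tosses. Let source 1 reveal them in odd periods, and source 2 in periods divisible by four. Then $\mathcal D$ ranks the holder of $\{1\}$ above the holder of $\{2\}$, whereas $T$ leaves them tied.

## 5. Complete tests

### 5.1. Existence

**Theorem 3.** *An anonymous, independent, reasonable and complete test exists if and only if $n\le5$. A deterministic one exists if and only if $n=2$. In these cases the test can be chosen to be error-free and to violate the conclusion of Theorem 2.*

*Proof.* **Part 1 - Non-existence.** Suppose that $T$ is complete and satisfies the hypotheses of Theorem 2. Take non-nested sets $I,J$. By Case 2 above, $G=\{g_{IJ}=g_{JI}=0\}$ is comeager. Apply Proposition 1 with $\eta=1/2$.

By (i), almost surely $\tau(a^r,b^r)=\tau(b^r,a^r)=0$ for each $r$. By (ii) and (2), almost surely $\tau(a^1,b^2)=\tau(a^2,b^1)=1$. Lemma 2(a) then gives a complete ranking in which $a^1\succ b^2$, $b^2$ is tied with $a^2$, and $a^2\succ b^1$. It follows that $a^1\succ b^1$, although these two are tied.

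**Part 2 - Existence.** Given $\omega$, write $p\approx q$ if, for some $c>0$ and all large $t$,
$$cL_t(q)\le L_t(p)\le L_t(q)/c.$$
This is an equivalence relation, and $\rhd$ induces a strict partial order on its classes. Call $p,q$ *unrelated* if none of $p\rhd q$, $q\rhd p$, $p\approx q$ holds. By Lemma 1,
$$p^i\rhd p^j\ \text{ or }\ p^i\approx p^j\quad\text{outside an }i\text{-null set.}\tag{5}$$
So a test that agrees with $\mathcal D$ on all pairs other than unrelated ones is error-free and reasonable.

For $n=2$, follow $\mathcal D$ unless the streams are unrelated. If they are, consider the first period in which the forecasts differ, and prefer the expert who gave outcome 1 the higher probability.

For $n\le5$ we use Hiraguchi's (1951) theorem: a partial order on $k\ge4$ points is the intersection of at most $k/2$ linear orders. Adding dummy points if necessary, we see that the order on the $\approx$-classes of the experts is the intersection of an ordered pair $(\ell,\ell')$ of linear orders, possibly equal. Choose such a pair uniformly at random and output $\ell$, leaving experts in the same class tied.

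This test is Borel, anonymous and complete. The orders $\ell$ and $\ell'$ disagree on every unrelated pair, and $(\ell',\ell)$ is as likely as $(\ell,\ell')$. Hence $T_{ij}$ equals $1$ if $p^i\rhd p^j$, equals $1/2$ if the two streams are unrelated, and equals $0$ otherwise. So the test is independent.

Both tests always separate unrelated streams. By Lemma 4, for generic $\nu$ the streams of experts with non-nested sources are almost surely unrelated. Thus both tests violate the conclusion of Theorem 2. ∎

**Remark 1.** One could weaken independence by requiring $T_{ij}=\tau(p^i,p^j)$, for some Borel $\tau$, only outside a set that is $k$-null for every expert $k$. This raises each existence threshold by exactly one: to $n\le6$, and to $n\le3$ for deterministic tests.

For existence, (5) shows that outside such a set there is a greatest $\approx$-class. When $n=3$ this makes the verdict of $\mathcal D$ complete. When $n=6$ at most five other classes remain, so the construction above applies. On the exceptional set, declare everybody tied.

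For non-existence, let expert $n$ forecast a given $\omega$ with certainty, while the others announce given streams. Then $P_n^f$ is concentrated on this single play path, so $T_{ij}=\tau(p^i,p^j)$ there. Restricting the verdict to the other experts defines an anonymous, independent and complete test for $n-1$ experts, with pair rule $\tau$. The proof of Lemma 2(b) still applies to $\tau$. In any profile, the streams of two experts are those of some two-expert profile. So the new test is reasonable by Theorem 1(b), and Theorem 3 applies to it.

### 5.2. The margin of a complete test

For larger $n$, a complete independent test must sometimes fail a correct expert. We now ask how much it can still promise him.

**Definition 5.** $T$ has *margin* $\epsilon\ge0$ if, for all $f$, all $i\neq j$ and all Borel $A$ with $P_j^f(A)=0$,
$$\int_A(T_{ij}-T_{ji})\,dP_i^f\ge\epsilon P_i^f(A).$$

By (1) and the fact that $\{p^i\rhd p^j\}$ is $j$-null, this is equivalent to
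$$\{p^i\rhd p^j,\ T_{ij}-T_{ji}<\epsilon\}\ \text{ is }i\text{-null for all }i\neq j.\tag{6}$$
Margin $1$ is therefore the same as reasonableness, while a uniformly random ordering has margin $0$. Let $M_n$ be the supremum of the margins of anonymous, independent and complete tests. These tests may randomize and need not be error-free.

**Theorem 4.** *We have $M_n=1$ for $n\le5$ and $M_n\le5/6$ for $n\ge6$. For all $n\geq 2$,*
$$\frac1{7\sqrt n}\le M_n\le\frac{52}{\sqrt n}.$$

For a $k\times k$ matrix $w$ of signs, let $\|w\|$ be the maximum of $\sum_{i,j}w_{ij}\operatorname{sgn}(a_i,b_j)$ over linear orders of the symbols $a_1,\ldots,a_k,b_1,\ldots,b_k$. Here $\operatorname{sgn}(a,b)$ is $1$ if $a$ is above $b$, and $-1$ otherwise. The following bipartite version of the Spencer–de la Vega estimate is proved in Appendix A.

**Lemma 6.** *For every $k$ there is a $k\times k$ sign matrix $w$ with at least $k^2/2$ positive entries and $\|w\|\le15k^{3/2}$.*

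*Proof of Theorem 4.* The case $n\le5$ of the first assertion is Theorem 3.

**Part 1 - The lower bound.** Put $d_{ij}=\mathcal D_{ij}-\mathcal D_{ji}$, with $d_{ii}=0$. Draw independent fair signs $\xi_1,\ldots,\xi_n$ and form the Riesz products
$$\varphi_i=e^{-1/2}\operatorname{Im}\prod_{j=1}^n\Big(1+\sqrt{-1}\,\frac{d_{ij}\xi_j}{\sqrt n}\Big).$$
Then $|\varphi_i|\le e^{-1/2}(1+1/n)^{n/2}\le1$ and $E[\varphi_i\xi_j]=d_{ij}/\sqrt{en}$.

By further independent fair tosses, make each expert either an *anchor* or a *mover*. An anchor $j$ gets the score $-\xi_j$. Given $\xi$, movers are scored independently. Mover $i$ gets $0$ with probability $(1+\varphi_i)/2$, and otherwise gets $2$ or $-2$ with equal chances. Rank by score, breaking ties uniformly at random.

For two anchors, or two movers, the difference of scores is symmetric about zero. For a mover $i$ and an anchor $j$, its expected sign is
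$$E[\xi_j(1+\varphi_i)/2]=\frac{d_{ij}}{2\sqrt{en}}.$$
Since $d_{ji}=-d_{ij}$, the same value results when the roles are reversed. Hence
$$T_{ij}+T_{ji}=1,\qquad T_{ij}-T_{ji}=\frac{d_{ij}}{4\sqrt{en}}.$$
This test is anonymous, independent and complete, and $4\sqrt e<7$.

**Part 2 - The upper bounds.** Let $T$ be anonymous, independent and complete, with margin $\epsilon$. We show that if $2k\le n$, then every $k\times k$ sign matrix satisfies
$$\epsilon\cdot\#\{(i,j):w_{ij}=1\}\le\|w\|.\tag{7}$$

Let the outcomes be independent fair coin tosses. For a set $A$ of periods, let $q^A$ forecast $\omega_t$ with certainty when $t\in A$, and be uniform otherwise. Define
$$H(A,B)=E[\tau(q^A,q^B)-\tau(q^B,q^A)].$$
Identifying sets of periods with binary sequences, $H$ is a Borel antisymmetric function.

Suppose that $B\setminus A$ is finite and $A\setminus B$ is infinite. Then $q^A\rhd q^B$. Apply Lemma 3 with $\mathcal G_t$ generated by $\omega^{t-1}$ and, if $t\in A\cup B$, by $\omega_t$. Here $\rho=q^{A\cup B}$ and $L_t(q^A)/L_t(\rho)\ge2^{-|B\setminus A|}$, so $q^A$ is reliable against $q^B$. Condition (6) passes to the two-expert model as in Lemma 2(b). Hence $H(A,B)\ge\epsilon$.

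The set $\{H\le0\}$ and its mirror image cover all pairs. So it is nonmeager, and therefore comeager in some cylinder. That is, there are $m$ and $A_0,B_0\subset\{1,\ldots,m\}$ such that $H(A,B)\le0$ for generic pairs that agree with $(A_0,B_0)$ up to period $m$.

Let $U$ be the finite set of $(\alpha,\beta)\in\{0,1\}^k\times\{0,1\}^k$ such that $\alpha_i\ge\beta_j$ whenever $w_{ij}=1$. A sequence $(\alpha^t,\beta^t)_{t>m}$ in $U$ defines the sets
$$A_i=A_0\cup\{t>m:\alpha_i^t=1\},\qquad B_j=B_0\cup\{t>m:\beta_j^t=1\}.$$

If $w_{ij}=-1$, then $(\alpha_i,\beta_j)$ takes all four values on $U$: set the other $\alpha$'s to $1$ and the other $\beta$'s to $0$. The map from sequences to $(A_i,B_j)$ is therefore continuous and open, so preimages of meager sets are meager. Thus $H(A_i,B_j)\le0$ for a generic sequence.

If $w_{ij}=1$, then $B_j\setminus A_i$ is finite, and $A_i\setminus B_j$ is infinite for a generic sequence. Thus $H(A_i,B_j)\ge\epsilon$.

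For a generic sequence, then, $\sum w_{ij}H(A_i,B_j)$ is at least the left side of (7). By Lemma 2(a), with ties broken uniformly at random, this sum is at most $\|w\|$. This proves (7). Lemma 6, with $k=\lfloor n/2\rfloor\ge n/3$, now gives $\epsilon\le30/\sqrt k\le52/\sqrt n$.

Finally, let $n\ge6$ and $k=3$. Take $w_{ii}=-1$ and $w_{ij}=1$ for $i\neq j$. For each of the three pairs $\{i,j\}$, a linear order violates at least one link of the cycle $a_i\succ b_j\succ a_j\succ b_i\succ a_i$. No link belongs to all three cycles. So at least two of the nine terms $w_{ij}\operatorname{sgn}(a_i,b_j)$ are negative, and $\|w\|\le5$. This is the fence inequality. By (7), $6\epsilon\le5$. ∎

## 6. Existing tests

### 6.1. The likelihood ratio test

The limiting form of the test of Al-Najjar and Weinstein ranks $i$ above $j$ when $L_t(p^i)$ is always positive and $\limsup_tL_t(p^j)/L_t(p^i)<1$. This relation is transitive and contains $\rhd$. It therefore defines a deterministic, anonymous, independent and reasonable test for every $n$. KS (Claim 1) show that it is not error-free. So Theorem 2 covers tests that lie outside their equivalence class.

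### 6.2. Ranking by scores

A common way to rank forecasters is to give each a number, such as a long-run average of Brier or logarithmic scores. No choice of score can match the derivative test.

**Claim 1.** *For every Borel function $V:\Omega^\infty\times S\to[-\infty,\infty]$ there is a two-expert profile $f$ such that $P_1^f$ and $P_2^f$ are mutually singular, and yet*
$$P_1^f\big(V(\omega,p^1)\le V(\omega,p^2)\big)>0.$$

*Proof.* Ranking three experts by $V$ is deterministic, anonymous, independent and complete. By Theorem 3 it is not reasonable. By Theorem 1(b) and inner regularity, there are a two-expert profile and a compact set $C$, of positive probability for expert 1, on which $p^1\rhd p^2$ and $V(\omega,p^1)\le V(\omega,p^2)$. By Theorem 1(a), expert 2 gives $C$ probability zero.

Modify the profile as soon as the observed outcomes cease to be a prefix of a point of $C$. From then on, expert 1 always forecasts $0$ with certainty and expert 2 always forecasts $1$ with certainty. On $C$, the play paths and both measures are unchanged. Expert 2's new measure is concentrated on the sequences outside $C$ that are eventually $1$, and expert 1 gives these probability zero. ∎

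## 7. Summary

For two experts, the axioms of KS determine the verdict when one expert is correct. For three or more, a deterministic, anonymous, independent and reasonable test is also determined among Bayesian experts with distinct sources, in generic environments. Its verdict is then the order of inclusion of the sources. Randomization postpones this conclusion until there are six experts. At exactly these thresholds, complete rankings cease to be compatible with the axioms.

Our construction uses signals from an infinite alphabet, and we do not know whether Theorem 2 holds for a fixed finite alphabet. We have also not determined the exact values of $M_n$ for $n\ge6$.

## Appendix A. Missing proofs

**Proof of Lemma 1.** Let $R=(P_i^f+P_j^f)/2$. By martingale convergence, $L_t(p^i)/R(\omega^t)$ and $L_t(p^j)/R(\omega^t)$ converge $R$-almost surely to the densities $x_i=dP_i^f/dR$ and $x_j=dP_j^f/dR$. Under $P_i^f$, almost surely $x_i>0$ and all $L_t(p^i)$ are positive. Hence $\Lambda=x_j/x_i$, and
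$$\int_A\Lambda\,dP_i^f=\int_{A\cap\{x_i>0\}}x_j\,dR\le P_j^f(A).$$
∎

**Proof of Lemma 3.** Let $Y_t$ be the realized cell of $\mathcal G_t$, so that $p_t$ and $q_t$ are functions of $Y_t$. Let $Q$ be the law of $(Y_1,\omega_1,Y_2,\omega_2,\ldots)$. Define another law $Q'$ on the same sequence space. Under $Q'$, the cell $Y_t$ has the same conditional law given the past as under $Q$, with an arbitrary choice after $Q$-null pasts. The outcome $\omega_t$ is then drawn from $p_t$. For a $t$-period history $y$ with $Q(y)>0$,
$$Q'(y)/Q(y)=L_t(p)/L_t(\rho).$$

For $c>0$, let $C_c$ be the set of sequences all of whose initial histories $y$ satisfy $Q'(y)\ge cQ(y)>0$. The inequality $cQ(A\cap C_c)\le Q'(A)$ holds for cylinders $A$. It extends to open sets, which are countable disjoint unions of cylinders, and then to Borel sets by outer regularity. By hypothesis $Q(\bigcup_{c>0}C_c)=1$. Hence $Q\ll Q'$.

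It remains to express $Q'$ as a mixture over pure profiles, as in Kuhn's theorem. Generate each $Y_t$ as a function of the past and of an independent uniform random variable. Conditionally on all these variables, $Y_t$ is a function of $\omega^{t-1}$. The forecasts are then those of a two-expert profile $f$, and $\omega$ has law $P_1^f$. By Fubini's theorem every $1$-null set has probability zero under $Q'$, and hence under $Q$. ∎

**Proof of Lemma 4.** For $0<\epsilon<1$, let $W_\epsilon$ be the set of $\nu$ under which, with probability greater than $1-\epsilon$, the ratio is below $\epsilon$ at some time.

Membership in $W_\epsilon$ is witnessed by finitely many disjoint cylinders of positive probability. Their probabilities, and the ratios along them, are continuous near $\nu$. So $W_\epsilon$ is open.

It is also dense. Given any environment and any $m$, keep the law of the first $m$ periods. Afterwards let the outcomes be independent fair coin tosses. Let one source in $I\setminus J$ report the current outcome, and let all other sources report $0$. The ratio is then halved in every period after $m$.

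The conclusion holds on the comeager set $\bigcap_{l\geq 2}W_{1/l}$. ∎

**Proof of Lemma 5.** Reveal each period in three steps: the signals in $I$, the outcome, and the remaining signals. At each step, divide the conditional $\nu$-probability of the revealed value by its conditional $\mu$-probability. Under $\mu$, each such factor has conditional expectation at most one.

Let $X_t$ be the product of the factors for outcome steps up to period $t$, and let $X_t'$ be the product of the other factors. Both are nonnegative $\mu$-supermartingales, so both have finite limits almost surely. By the chain rule, $X_tX_t'=\nu(z^t)/\mu(z^t)\ge c$. Hence both limits are positive. Finally, $X_t=L_t(p^{I,\nu})/L_t(p^{I,\mu})$. ∎

**Proof of Lemma 6.** We follow the dyadic method of de la Vega (1983). Let the entries of $w$ be independent fair signs. Represent a linear order by placing the $2k$ symbols at the points $0,\frac1{2k},\ldots,\frac{2k-1}{2k}$. Distinct points differ within their first $\lceil\log_22k\rceil$ binary digits.

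For $1\le l\le\lceil\log_22k\rceil$, let $\Sigma_l$ be the part of $\sum w_{ij}\operatorname{sgn}(a_i,b_j)$ that comes from pairs whose positions first differ in digit $l$. In $\Sigma_l$, each $a_i$ is paired only with points of one dyadic interval of length $2^{-l}$. That interval contains at most $\lceil2k/2^l\rceil\le4k/2^l$ points. So $\Sigma_l$ is a sum of at most $4k^2/2^l$ independent signs.

Moreover, $\Sigma_l$ depends on the order only through the first $l$ digits of each position, for which there are at most $2^{2kl}$ choices. The expected maximum of $N$ sums, each of at most $v$ independent fair signs, is at most $\sqrt{2v\ln N}$. Hence
$$E\|w\|\le4\sqrt{\ln2}\;k^{3/2}\sum_{l\ge1}\sqrt l\,2^{-l/2}.$$
With $x=2^{-1/2}$, the Cauchy–Schwarz inequality bounds the series by
$$\Big(\sum_{l\geq 1}lx^l\Big)^{1/2}\Big(\sum_{l\geq 1}x^l\Big)^{1/2}=\frac{x}{(1-x)^{3/2}}<4.47.$$
So some $w$ has $\|w\|\le15k^{3/2}$. Reversing the order shows that $\|-w\|=\|w\|$, and one of $w$ and $-w$ has at least $k^2/2$ positive entries. ∎
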